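\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Reconstruction Guarantees for Binary Measurement Matrices Beyond the Tree Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a binary measurement matrix with column weight $\gamma$ and girth $g\ge6$, Liu and Xia proved that basis pursuit recovers every $k$-sparse signal with $k<M=\sum_{u=0}^{\lfloor (g-2)/4\rfloor}(\gamma-1)^u$.
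We show that, in a range beyond $M$, the only obstruction to recovery is a null vector with entries $0,\pm1$ and weight at most $2k$, which defeats every decoder.
For each $g$ divisible by $4$ and all large $\gamma$, this range extends to $k\le(7/4-\epsilon)M$.
The constant $7/4$ is best possible for $g=8$.
We obtain a smaller extension for odd $g/2$ and for small $\gamma$.
Both come with $l_1/l_1$, $l_2/l_1$ and $l_\infty/l_1$ guarantees.
It follows that, when only $\gamma\ge3$ and $g$ are given, the condition $k<M$ is optimal exactly when a corresponding generalized polygon exists.
In particular, it is never optimal for $g=18,20$ or $g\ge26$.
\end{abstract}

\section{Introduction}
Let $\bx\in\mathbb{R}^n$ be a signal with at most $k$ nonzero entries, observed through $\boldsymbol{y}=H\bx$, where $H$ is an $m\times n$ matrix.
Compressed sensing \cite{crt,dono} asks for the recovery of $\bx$ from $\boldsymbol{y}$.
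Searching for the sparsest solution succeeds for all such $\bx$ if and only if every $2k$ columns of $H$ are independent, but this search is intractable in general.
The usual substitute is the linear program
\begin{equation}\label{bp}
\min\|\bx'\|_1\quad s.t.\quad H\bx'=\boldsymbol{y},
\end{equation}
called basis pursuit (BP).
We say that BP \emph{recovers} $\bx$ if $\bx$ is the unique minimizer.

The success of BP follows from the restricted isometry property \cite{ct} and is characterized by the nullspace property \cite{xh}.
Neither is easy to verify.
For binary matrices, Dimakis, Smarandache and Vontobel \cite{dsv} and Khajehnejad \emph{et al.} \cite{ktdh} used instead the \emph{girth}, the length of a shortest cycle in the Tanner graph.
For column weight $\gamma$ and girth $g\ge6$, Liu and Xia \cite{lx} proved recovery under the tree bound
\begin{equation}\label{old}
k<M\triangleq\sum_{u=0}^{d}(\gamma-1)^u,\qquad d\triangleq\Big\lfloor\frac{g-2}{4}\Big\rfloor.
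\end{equation}
For even $g/2$ this also follows from \cite{dsv} and the pseudoweight bound of Kelley and Sridhara \cite{ks}.
Liu, Xia and Fu \cite{lxf} developed the tree method in terms of a minimum BP weight, and Lotfi and Vidyasagar \cite{lv} added robustness to noise in the same range.
To our knowledge, (\ref{old}) has remained the largest range in which girth certifies the recovery of all sparse signals.

In this paper we go past (\ref{old}).
A null vector with entries $0,\pm1$ and weight between $1$ and $2k$ makes recovery impossible by any method.
We prove that nothing else can make BP fail in the following ranges.
\begin{enumerate}
\item $k\le(7/4-\epsilon)M$, if $4\mid g$ and $\gamma\ge\gamma_0(g,\epsilon)$ (Theorem~\ref{th74}). For $g=8$ the constant $7/4$ cannot be increased.
\item $k<M+c\sum_{u<\lfloor g/4\rfloor}(\gamma-1)^u$ with an absolute constant $c>0$, for all $\gamma\ge3$ and $g\ge10$ apart from seven pairs $(\gamma,d)$ (Theorem~\ref{thall}). For $g=10,14,22$ the gain has the largest possible order.
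\end{enumerate}
So in these ranges BP recovers all $k$-sparse signals whenever any decoder does.
The second result also reduces the optimality of (\ref{old}), for every $\gamma\ge3$ and $g\ge6$, to the existence of generalized polygons (Corollary~\ref{cor}).

The proof in \cite{lx} bounds the largest entry of a null vector.
That bound turns out to be attained for every $\gamma$ and $g$ (Example~\ref{exinf}), so we bound the mean of the $M$ largest entries instead.
The closest earlier statements that we know come from coding theory.
Xia and Fu \cite{xf} showed that a pseudocodeword whose AWGN pseudoweight equals the tree bound is a multiple of a codeword.
Vontobel \emph{et al.} \cite{vsktv} studied the gap between codewords and the other minimal pseudocodewords of codes from finite planes.

\section{Notations and Preliminaries}
Throughout, $\gamma\ge3$, $q\triangleq\gamma-1$, and $g\ge6$ is even, so that $g\in\{4d+2,4d+4\}$.
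A \emph{$(\gamma,g)$-matrix} is a binary matrix with $\gamma$ ones in each column and girth at least $g$.
Put
\[
M_s\triangleq1+q+\dots+q^{s-1},\qquad M=M_{d+1},\qquad M'\triangleq M_{\lfloor g/4\rfloor}.
\]
Thus $M'=M$ if $4\mid g$, and $M'=M_d$ otherwise.
A row $f$ is identified with the set of columns in which it has a one.
For a set $K$ of columns, $\bar K$ is its complement, $\be_K$ is the restriction of a vector $\be$ to $K$, and $e(K)\triangleq\sum_{j\in K}e_j$.
We write $y_+\triangleq\max\{y,0\}$.

\begin{Proposition}[{\cite[Th.~3]{lx}}]\label{plx}
Every null vector $\bw$ of a $(\gamma,g)$-matrix satisfies $\|\bw\|_\infty\le\|\bw\|_1/(2M)$.
\end{Proposition}

\begin{Definition}
A \emph{circuit} of $H$ is a nonzero real null vector with minimal support.
It is \emph{flat} if its nonzero entries all have the same absolute value.
Let $b(H)$ be the least weight of a flat circuit, or $\infty$ if there is none.
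Let $\bar a(\bw)$ be the mean of the $M$ largest absolute values of the entries of $\bw$.
\end{Definition}

A null vector supported inside the support of a circuit is a multiple of that circuit, and every circuit is a multiple of an integer vector.
Reduction modulo $2$ shows that $b(H)$ is at least the minimum distance of the binary code with parity-check matrix $H$.

\begin{Proposition}[\cite{rock}]\label{pconf}
Every null vector $\bw$ is a sum of circuits whose nonzero entries have the same signs as the corresponding entries of $\bw$.
\end{Proposition}

Next we recall the local tree of a row, as used in \cite{tanner,ks}.
For $j\in f$ put
\[
T_0(j,f)\triangleq\{j\},\qquad T_{t+1}(j,f)\triangleq\bigcup_{f'\ni j,\ f'\ne f}\ \bigcup_{i\in f'\setminus\{j\}}T_t(i,f').
\]

\begin{Lemma}\label{ltree}
Fix a row $f$.
The sets $T_t(j,f)$ with $j\in f$ and $0\le t<\lfloor g/4\rfloor$ are pairwise disjoint, and the unions defining them are disjoint unions.
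Suppose that $\be\ge0$ satisfies $e_i\le e(f'\setminus\{i\})$ for all rows $f'$ and all $i\in f'$.
Then $e(T_{t+1}(j,f))\ge q\,e(T_t(j,f))$ for $t+1<\lfloor g/4\rfloor$, and $\|\be\|_1\ge M'e(f)$.
\end{Lemma}
\begin{IEEEproof}
A repeated column would give a cycle of length at most $4\lfloor g/4\rfloor-2<g$.
Each column $i$ on one level has $q$ further rows, and each of these contributes at least $e_i$ to the next level.
Summing over the levels gives the last claim.
\end{IEEEproof}

When a circuit $\bw$ is fixed, we delete the columns outside its support and the rows that become empty.
We write $a_j\triangleq|w_j|$, $W\triangleq\|\bw\|_1$ and $\sigma_f\triangleq a(f)/2$, and call $a(K)$ the \emph{mass} of $K$.
The positive and the negative columns of a row $f$ each have mass $\sigma_f$.
Hence Lemma~\ref{ltree} applies to $(a_j)$, and each sign has total mass $W/2$.

We attach a graph $\Gamma$ to $\bw$, in the spirit of the graph covers of \cite{kv}.
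Choose $\Lambda>0$ with all $\Lambda a_j$ integral, and place $\Lambda a_j$ \emph{points} over column $j$.
For each row $f$, choose a perfect matching between the points over its positive columns and those over its negative columns, and label these edges by $f$.
The resulting graph $\Gamma$ is $\gamma$-regular and bipartite, with sides given by the signs.
Functions and sets of columns are also regarded as functions and sets of points.

Let $X_0,X_1,\dots$ be the non-backtracking random walk on $\Gamma$.
Under $\PP$ and $\E$ it starts at a uniform point, and it is then stationary and reversible.
Under $\PP_v$ and $\E_v$ it starts at $v$.
All walks on $\Gamma$ below are non-backtracking, and they project to non-backtracking walks in the Tanner graph.
The number of walks of length $t$ from a point is $N_t$, where $N_0=1$ and $N_t=\gamma q^{t-1}$ for $t\ge1$.
With $I\triangleq\{0\le t\le d:t\equiv d\pmod 2\}$ we have $\sum_{t\in I}N_t=M$ and $N_d\ge(1-q^{-2})M\ge3M/4$.
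Let $\tau$ be independent of the walk, with $\PP(\tau=t)=N_t/M$ for $t\in I$.

\begin{Lemma}\label{lwalk}
Let $v$ be a point and $i$ a column.
\begin{enumerate}
\item[(a)] $\PP_v(X_\tau\text{ lies over }i)\le1/M$, and this probability is zero unless $v$ has sign $(-1)^d\sgn w_i$.
\item[(b)] If $W=2M$ and $F\triangleq1-a$, then $\E_v\sum_{t<d}\big(F(X_t)-F(X_{t+1})\big)_+\le\frac43F(v)$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Consider the non-backtracking Tanner paths of length $2t$ that start at the column of $v$ and whose columns alternate in sign.
Since $g>4d$, all such paths with $t\in I$ end at distinct columns, and these columns have the same sign.
This proves (a).

Let $S_t$ be the sum of $a$ over the ends of the paths of length $2t$.
Such a path, ending at $j$, can be continued through $N_{t+1}/N_t$ rows $f$, and each of them contributes $\sigma_f=a_j+(\sigma_f-a_j)\ge a_j$ to $S_{t+1}$.
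The $N_{t+1}$ walks of length $t+1$ from $v$ give distinct pairs (path, row), and for each of them $\sigma_f-a_j\ge(a(X_{t+1})-a(X_t))_+$.
Therefore
\[
\frac{S_{t+1}}{N_{t+1}}\ge\frac{S_t}{N_t}+\E_v\big(a(X_{t+1})-a(X_t)\big)_+ .
\]
It follows that $M=W/2\ge\sum_{t\in I}S_t\ge Ma(v)+N_d\,\E_v\sum_{t<d}(a(X_{t+1})-a(X_t))_+$, which gives (b).
\end{IEEEproof}

Finally we need an extremal bound for hypergraphs.
The case $d=1$ is the theorem of Ruzsa and Szemer\'edi \cite{rs}.
The case $d=2$ is due to Conlon, Fox, Sudakov and Zhao \cite[Cor.~1.10]{cfsz}, and sparse removal lemmas for longer odd cycles appear in \cite{zhang}.
We claim no novelty for the statement, and include a proof for completeness.
It follows the plan of \cite{cfsz}, and its last step is modelled on the odd cycle counts of \cite{gsw}.

\begin{Lemma}\label{lhyp}
Fix $d\ge1$.
A $3$-uniform hypergraph on $\nu$ vertices whose incidence graph has girth at least $4d+4$ has $o(\nu^{1+1/d})$ edges.
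\end{Lemma}
\begin{IEEEproof}
By \cite{rs} we may take $d\ge2$.
Suppose that there are such hypergraphs with $\nu\to\infty$ and at least $c\nu^{1+1/d}$ edges.
Implied constants depend only on $c$ and $d$.
Pass to a nonempty subhypergraph of minimum degree at least $D=c\nu^{1/d}$.
The non-backtracking paths of $d$ steps from a vertex $v$ have distinct ends, and there are at least $\deg(v)(D-1)^{d-1}$ of them.
So all degrees are $\Theta(D)$, and there are $\Theta(D^d)$ vertices.

Let $B$ be the transition matrix of the walk that picks a uniform edge at the current vertex and then one of its two other vertices.
It is self-adjoint on $L^2(\pi)$, where $\pi(v)=\Theta(D^{-d})$ is proportional to $\deg(v)$.
A closed walk of at most $2d+1$ steps traces a tree in the incidence graph.
It therefore uses each of its hyperedges in at least two steps, so it uses at most $d$ hyperedges.
There are $O(D^d)$ such walks from each vertex.
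Hence
\begin{equation}\label{traces}
B^{2d}(v,v)=O(\pi(v)),\qquad \tr B^{2d}=O(1),\qquad \tr B^{2d+1}=O(1/D).
\end{equation}

Fix $\eta>0$.
By (\ref{traces}), only $O(\eta^{-2d})$ eigenvalues exceed $\eta$ in absolute value, and their normalized eigenfunctions are bounded by $O(\eta^{-d})$.
Rounding their values gives a partition of the vertices, with a number of parts bounded independently of $\nu$, whose averaging projection $Q$ moves each unit vector in their span by at most $\eta$.
Then $\|B-QB\|\le2\eta$, so $\tilde B\triangleq QBQ$ satisfies $\|B-\tilde B\|\le4\eta$.
The Schatten $2d$-norm of $\tilde B$ is at most that of $B$.
Telescoping and H\"older's inequality give
\begin{equation}\label{trodd}
\tr\tilde B^{2d+1}\le\tr B^{2d+1}+4\eta(2d+1)\tr B^{2d}=O(\eta)+o(1).
\end{equation}

Jensen's inequality, applied to the eigenvectors of $\tilde B$, gives $\tr\tilde B^{2d-2}\le\tr(QB^{2d-2}Q)$.
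The right side is the sum, over the parts $V$, of the probability that the walk started from $\pi$ conditioned on $V$ is in $V$ after $2d-2$ steps.
Two consecutive steps use the same edge with probability $O(1/D)$.
The probability that this never happens and the walk ends at a given vertex is at most $D^{-d}$, because $2d-2\ge d$ and the last $d$ steps are determined by their ends.
Summing over the parts gives
\begin{equation}\label{treven}
\tr\tilde B^{2d-2}\le O(1)+o(1),
\end{equation}
where the $O(1)$ term does not depend on $\eta$.

Now view $\tilde B$ as a reversible chain on the parts, and put $k_t(x,y)=\tilde B^t(x,y)/\pi(y)$.
Let $u,v,v'$ be the parts of the vertices of a uniformly random ordered edge, and let $x$ be an independent part with law $\pi$.
Let $\mathcal E$ be the event that $k_d(x,v)\ge1/4$ and $k_d(x,v')\ge1/4$.
We have $\E[k_{d-1}(x,u)\mid x,v]=k_d(x,v)$, and likewise for $v'$.
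So $\E[k_{d-1}(x,u)1_{\mathcal E}]\ge1-\frac14-\frac14$.
Since $\E\,k_{d-1}(x,u)^2=\tr\tilde B^{2d-2}$, the Cauchy--Schwarz inequality yields
\[
\tr\tilde B^{2d+1}=\E[k_d(x,v)k_d(x,v')]\ge\frac{\PP(\mathcal E)}{16}\ge\frac1{64\tr\tilde B^{2d-2}}.
\]
For small $\eta$ and large $\nu$ this contradicts (\ref{trodd}) and (\ref{treven}).
\end{IEEEproof}

\section{Main Results}
We first reduce the guarantees for BP to a bound on the circuits that are not flat.
A similar reduction was used for incidence matrices of directed graphs in \cite{zkvrm}.

\begin{Theorem}\label{thpre}
Let $H$ be a $(\gamma,g)$-matrix in which every circuit $\bw$ that is not flat satisfies
\begin{equation}\label{cond}
\bar a(\bw)\le\frac{\|\bw\|_1}{C_0}.
\end{equation}
Let $M\le k<C_0/2$ and $C\triangleq\min\{C_0,b(H)\}$.
\begin{enumerate}
\item If $b(H)\le2k$, then two distinct $k$-sparse signals have the same measurements.
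\item If $b(H)>2k$, then for every $\bx$, every set $K$ of $k$ columns and every minimizer $\hat\bx$ of (\ref{bp}),
\begin{equation}\label{guar}
\|\bx-\hat\bx\|_p\le\frac{2C}{C-2k}\,(2M)^{1/p-1}\,\|\bx_{\bar K}\|_1,\qquad p=1,2,\infty.
\end{equation}
In particular, BP recovers every $k$-sparse signal.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
For 1), write a flat circuit of weight at most $2k$ as a difference of two $k$-sparse vectors.

For 2), every circuit satisfies $\|\bw_K\|_1\le(k/C)\|\bw\|_1$.
For flat circuits this follows from the definition of $b(H)$.
For the others it follows from (\ref{cond}), because $k\ge M$ gives $\|\bw_K\|_1\le k\,\bar a(\bw)$.
By Proposition~\ref{pconf} the inequality extends to all null vectors, and so to $\bw=\hat\bx-\bx$.
From $\|\hat\bx\|_1\le\|\bx\|_1$ we get $\|\bw\|_1\le2\|\bw_K\|_1+2\|\bx_{\bar K}\|_1$, which proves the case $p=1$.
The other two cases follow from Proposition~\ref{plx} and $\|\bw\|_2^2\le\|\bw\|_1\|\bw\|_\infty$.
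\end{IEEEproof}

Proposition~\ref{plx} gives (\ref{cond}) with $C_0=2M$.
No larger constant can be obtained from a bound on single entries, as the next example shows.
We use the fact that every finite graph has finite covers of arbitrarily large girth.

\begin{Example}\label{exinf}
Take $\gamma$ complete $q$-ary trees with $d$ levels.
Add $q^d$ vertices, each joined to one leaf of every tree, so that each leaf gains $q$ neighbours.
Take an $L$-sheeted cover of this bipartite graph with girth at least $2d+2$.
Its vertices are columns and its edges are rows.
Add one column $i$ and, for each tree, one row consisting of $i$ and the $L$ lifts of the root.
A path between two lifts of roots has at least $2d+1$ vertices, and more if they lift the same root.
So this is a $(\gamma,4d+4)$-matrix.
Put $w_i=L$, and put $\pm1$ on the two sides of the cover, with the roots negative.
This is a null vector with $\|\bw\|_1=L(1+\gamma M_d+q^d)=2M\|\bw\|_\infty$.
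\end{Example}

The next two theorems give values of $C_0$ above $2M$.
The first treats even $g/2$ and large $\gamma$.

\begin{Theorem}\label{th74}
Let $g\ge8$ be divisible by $4$ and let $0<\epsilon<1$.
There is a $\gamma_0(g,\epsilon)$ such that, for $\gamma\ge\gamma_0$, every circuit of a $(\gamma,g)$-matrix either is flat or satisfies
\begin{equation}\label{e74}
\bar a(\bw)\le\frac{\|\bw\|_1}{C_0}\quad\mbox{with}\quad C_0\triangleq\Big(\frac72-\epsilon\Big)M.
\end{equation}
\end{Theorem}
\begin{IEEEproof}
Here $g=4d+4$.
Consider a sequence of circuits violating (\ref{e74}) with $\gamma\to\infty$, scaled so that $\bar a(\bw)=1$.
We show that they are eventually flat.
Proposition~\ref{plx} and Lemma~\ref{ltree} give
\[
2M\le W<(7/2-\epsilon)M,\qquad a_j\le\sigma_f\le W/(2M)<7/4\quad(j\in f).
\]
Note also that $M=(1+o(1))q^d$.

\emph{Step 1: the function $a$ hardly changes along the walk.}

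Keep each column $j$ independently with probability $a_j/2$.
From every row with at least three kept columns, choose three.
These triples form a hypergraph to which Lemma~\ref{lhyp} applies.
Its number of vertices has second moment $O(M^2)$, so its expected number of edges is $o(M^{1+1/d})=o(\gamma M)$.

Since $a_j/2<7/8$ and $\sigma_f<7/4$, the product $\prod_{j\in f}(1-a_j/2)$ is bounded below by a positive absolute constant.
Count the triples with two columns of one sign and one of the other.
This shows that $f$ gives an edge with probability at least a constant times
\[
\sigma_f\sum_{j\in f}a_j(\sigma_f-a_j)\ge\sum_{j\in f}a_j(\sigma_f-a_j)^2.
\]
The walk starts over $j$ and first uses the row $f\ni j$ with probability $a_j/(\gamma W)$.
Writing $f_1$ for its first row, we conclude that $\E(\sigma_{f_1}-a(X_0))^2=o(1)$.
As $a(X_0),a(X_1)\le\sigma_{f_1}$, reversibility gives
\[
\rho\triangleq\E|a(X_1)-a(X_0)|\le2\,\E(\sigma_{f_1}-a(X_0))=o(1).
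\]

\emph{Step 2: at least $(2-o(1))M$ entries have absolute value close to $1$.}

Put $\eta=\max\{\rho^{1/4},1/M\}=o(1)$, and let $\theta$ be the $\lceil\eta M\rceil$-th largest of the $a_j$.
At most $\eta M$ of them exceed $\theta$, so $\bar a(\bw)=1$ gives $\theta\ge1-2\eta$.
Let $\phi(u)$ be the probability that exactly one of $a(X_0)$ and $a(X_1)$ is at least $u$.
Since $\int\phi(u)\,du=\rho\le\eta^4$, some $u\in[\theta-\eta,\theta]$ has $\phi(u)\le\eta^3$.
Let $U=\{j:a_j\ge u\}$, let $R$ be its complement, and let $U^\pm$ and $R^\pm$ be their parts of each sign.

For large $\gamma$ we have $a(U)\ge\eta M/2$, and so $\PP(X_0\in U)\ge\eta/7$.
Also $|\PP(X_0\in U^+)-\PP(X_1\in U^-)|\le\eta^3$.
Hence $U^+$ and $U^-$ each have probability at least $\eta/15$.
The walk crosses between $U$ and $R$ within $d$ steps with probability at most $d\eta^3$.
Conditioned on $X_0\in U^+$, or on $X_0\in U^-$, we therefore have $X_\tau\in U$ with probability $1-o(1)$.
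The two conditionings give opposite signs to $X_\tau$, so Lemma~\ref{lwalk}(a) yields $|U^\pm|\ge(1-o(1))M$.

In particular $U$ contains the $M$ largest entries.
Thus $u\le1$ and $\theta=1+o(1)$.
Moreover $|U|=O(M)$, and all but $\eta M$ columns of $U$ have $a_j\in[\theta-\eta,\theta]$.
With $\xi\triangleq\epsilon/10$ we obtain, for large $\gamma$,
\begin{equation}\label{bulk}
\sum_{j\in U}|a_j-1|=o(M),\qquad a(R^\pm)=\frac W2-a(U^\pm)\le\Big(\frac34-4\xi\Big)q^d.
\end{equation}

\emph{Step 3: rounding along a local tree.}

We shall round each $w_j$ to an integer in such a way that the rounding error is matched by mass of $R$ in the tree of $j$.
For $j\in f$, $0\le t\le d$ and real $y$, define
\[
A_t(j,f;y)\triangleq q^{-t}\,a\big(\{i\in R\cap T_t(j,f):\sgn w_i=(-1)^t\sgn y\}\big).
\]
This depends on $y$ only through its sign.
Lemma~\ref{ltree} and (\ref{bulk}) give
\begin{align}
A_{t+1}(j,f;y)&=\frac1q\sum_{f'\ni j,\ f'\ne f}\ \sum_{i\in f'\setminus\{j\}}A_t(i,f';-y)\qquad(t<d),\label{rec}\\
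\sum_{j\in f}A_d(j,f;y)&\le\frac34-4\xi.\label{cap}
\end{align}
For $0\le s\le d$ and $z\in\mathbb Z$, define the unmatched error
\[
\Delta_s(j,f;z)\triangleq\max_{s\le t\le d}\big(|w_j-z|-A_t(j,f;w_j-z)\big)_+,\qquad
\Delta_s(j,f)\triangleq\min_{z\in\mathbb Z}\Delta_s(j,f;z).
\]
The choice $z=0$ shows that $\Delta_s(j,f)<2$.
Let $J\subseteq f$, let $z_i$ be integers for $i\in J$, and put $y=\sum_{i\in J}(w_i-z_i)$.
The terms of this sum that have the sign of $y$ add up to at least $|y|$ in absolute value.
Hence
\begin{equation}\label{match}
\sum_{i\in J}A_t(i,f;y)\ge|y|-\sum_{i\in J}\Delta_s(i,f;z_i)\qquad(s\le t\le d).
\end{equation}

We first show that
\begin{equation}\label{base}
\sum_i\max_{f\ni i}\Delta_0(i,f)=o(M).
\end{equation}
For $i\in U$, take $z=\sgn w_i$ and use (\ref{bulk}).
For $i\in R$, take $z=0$, and let $p_i$ be the probability that the walk from a uniform point over $i$ visits $U$ within $d$ steps.
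There are $\Lambda a_iq^t$ walks of length $t\le d$ that start over $i$ and do not begin with an edge labelled $f$.
They end at distinct points.
Indeed, walks with different label sequences end over different columns, and walks with the same label sequence are kept apart by the matchings.
Those that avoid $U$ end over columns counted in $A_t(i,f;w_i)$.
Hence $A_t(i,f;w_i)\ge a_i(1-\gamma p_i/q)$ and $\Delta_0(i,f)\le2a_ip_i$.
Since $\sum_{i\in R}a_ip_i\le Wd\eta^3$, this proves (\ref{base}).

Next we claim that, for $s<d$ and $j\in f$,
\begin{equation}\label{step}
\Delta_{s+1}(j,f)\le\frac{2\delta}{\xi^2},\quad\mbox{where}\quad
\delta\triangleq\frac1q\sum_{f'\ni j,\ f'\ne f}\delta(f'),\quad
\delta(f')\triangleq\sum_{i\in f'\setminus\{j\}}\Delta_s(i,f').
\end{equation}
We may assume $\delta<\xi^2$.
For each of the $q$ rows $f'$, choose integers $z_i$ attaining $\Delta_s(i,f')$ for $i\in f'\setminus\{j\}$, and put
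\[
y(f')\triangleq w_j+\sum_{i\in f'\setminus\{j\}}z_i=-\sum_{i\in f'\setminus\{j\}}(w_i-z_i).
\]
Then $y(f')\in w_j+\mathbb Z$, and (\ref{match}) gives
\begin{equation}\label{child}
\sum_{i\in f'\setminus\{j\}}A_t(i,f';-y(f'))\ge|y(f')|-\delta(f')\qquad(s\le t\le d).
\end{equation}
Call $f'$ \emph{good} if $\delta(f')\le\xi$.
The fraction of the $q$ rows that are not good is at most $\delta/\xi<\xi$.
By (\ref{cap}) and (\ref{child}), every good row has $|y(f')|<1$.

Suppose that $y(f')$ is not the same for all good rows.
Then it takes exactly two values $p$ and $p-1$ on them, with $0<p<1$.
Let $\alpha q$ and $\alpha'q$ be the numbers of good rows with these two values, so that $1-\xi\le\alpha+\alpha'\le1$.
Apply (\ref{cap}), with negative $y$, to a good row $f'$ with $y(f')=p$.
By (\ref{child}), the columns other than $j$ contribute at least $p-\xi$.
To bound the contribution of $j$, expand $A_d(j,f';-1)$ by (\ref{rec}), and use (\ref{child}) with $t=d-1$ on the good rows of value $p-1$.
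This gives at least $\alpha'(1-p-\xi)$.
Therefore
\[
\tfrac34-4\xi\ge p+\alpha'(1-p)-2\xi\ge1-\alpha(1-p)-3\xi.
\]
The same argument with positive $y$, at a good row of value $p-1$, gives
\[
\tfrac34-4\xi\ge(1-p)+\alpha p-2\xi=1-(1-\alpha)p-2\xi.
\]
So $\alpha(1-p)$ and $(1-\alpha)p$ both exceed $1/4$.
This is impossible, because their product $\alpha(1-\alpha)\,p(1-p)$ is at most $1/16$.

Thus all good rows have one value $y=w_j-z$ with $z\in\mathbb Z$ and $|y|<1$.
By (\ref{rec}) and (\ref{child}), $A_{t+1}(j,f;y)\ge|y|-\delta/\xi-\delta$ for $s\le t<d$.
This proves (\ref{step}).

Now apply (\ref{step}) $d$ times, down the local tree of a row $f$.
The columns on its last level are distinct, so (\ref{base}) gives
\begin{equation}\label{small}
\sum_{j\in f}\Delta_d(j,f)\le\Big(\frac2{\xi^2q}\Big)^d\sum_i\max_{f'\ni i}\Delta_0(i,f')=o(1),
\end{equation}
uniformly over \emph{all} rows $f$.

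\emph{Step 4: the rounded vector is a null vector.}

Suppose that integers $z_j$, $j\in f$, satisfy $\sum_{j\in f}\Delta_d(j,f;z_j)\le1/4$.
Then $\sum_{j\in f}z_j=0$.
Indeed, $y=\sum_{j\in f}(w_j-z_j)=-\sum_{j\in f}z_j$ is an integer, and (\ref{cap}) and (\ref{match}) give $|y|<1$.

Let $z(j,f)$ attain $\Delta_d(j,f)$.
By (\ref{small}), $\sum_{j\in f}z(j,f)=0$ for every $f$ once $\gamma$ is large.
We check that $z(j,f)$ does not depend on $f$.
Let $f'$ be another row containing $j$.
The part of $T_d(j,f')$ outside $T_d(j,f)$ lies in $\bigcup_{i\in f}T_{d-1}(i,f)$, which has mass at most $W/q$ by Lemma~\ref{ltree}.
Hence
\[
\Delta_d(j,f;z(j,f'))\le\Delta_d(j,f')+W/q^{d+1}=o(1).
\]
So the sum over the row $f$ is still zero after the single term $z(j,f)$ is replaced by $z(j,f')$.
The two integers are therefore equal.

Their common values $z_j$ form an integer null vector $\bz$ supported inside the support of $\bw$.
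Since $\bw$ is a circuit, $\bz=\lambda\bw$ for some $\lambda$.
By (\ref{cap}) and (\ref{small}), $|w_j-z_j|<3/4$ for all $j$.
By (\ref{bulk}), some column has $a_j=1+o(1)$.
For this column $z_j=\sgn w_j$, so $\lambda=1+o(1)$.
As $0<a_j<7/4$ for every $j$, each $\lambda w_j$ is a nonzero integer of absolute value less than $2$.
Thus $\bw$ is flat.
\end{IEEEproof}

\begin{Remark}
Let $4\mid g$, $\gamma\ge\gamma_0$ and $k\le(7/4-\epsilon)M$.
By (\ref{old}) and Theorems~\ref{thpre} and~\ref{th74}, BP recovers all $k$-sparse signals if and only if $b(H)>2k$.
For instance, it suffices that the binary code of $H$ has minimum distance greater than $2k$.
For $g=8$ the range $k<\gamma$ of \cite{lx,lv} becomes $k\le(7/4-\epsilon)\gamma$.
For $g=12$ the range $k<\gamma^2-\gamma+1$ grows by the same factor.
The value of $\gamma_0$ given by the proof is very large, because of Lemma~\ref{lhyp}.
\end{Remark}

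The next example realizes the case $\alpha=p=1/2$ of Step 3, and shows that $7/4$ is optimal for $g=8$.

\begin{Example}\label{ex74}
Let $\gamma=2h\ge4$.
Take the following columns, with the indicated entries of $\bw$:
\[
\begin{array}{c|l}
+2&u_1,\dots,u_\gamma\\
-2&v_1,\dots,v_{\gamma-1}\\
-1&S=\{s,s'\},\ \ X=\{x_1,\dots,x_h\},\ \ Z\mbox{ with }|Z|=\gamma-2\\
+1&Y\mbox{ with }|Y|=h,\ \ Y'\mbox{ with }|Y'|=\gamma-2.
\end{array}
\]
The rows of weight two are all pairs $\{u_i,v_j\}$, all pairs in $S\times Y$, $Y\times Z$ and $X\times Y'$, and the edges of an $h$-regular bipartite graph between $Y'$ and $Z$.
The other rows are $\{u_i,s,x_i\}$ and $\{u_{h+i},s',x_i\}$ for $1\le i\le h$.

Every column has weight $\gamma$, and no two rows share two columns.
A $6$-cycle would pass through two columns of the same sign in a common row, say $s$ and $x_i$.
The only column that shares a row with each of these is $u_i$, and all three pairs lie in one row.
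So the girth is at least $8$.

The rows of weight two form two connected bipartite graphs, and the other rows fix the ratio of the values on them.
Hence $\bw$ spans the nullspace, and $b(H)=\infty$.
The vector $\bw$ has weight $5\gamma-3$ and $\|\bw\|_1=7\gamma-4$.
Let $k=\lceil7\gamma/4\rceil-1$.
Every $k$-sparse signal is determined by its measurements, since $5\gamma-3>2k$.
However, if $K$ consists of $k$ entries of absolute value $2$, then $\|\bw_K\|_1\ge\|\bw_{\bar K}\|_1$.
So BP does not recover the signal that equals $\bw$ on $K$ and is zero elsewhere.
\end{Example}

The second theorem covers both parities of $g/2$ and allows $\gamma$ to be small.

\begin{Theorem}\label{thall}
Let $\gamma\ge3$ and $g\ge10$, and let $\bw$ be a circuit of a $(\gamma,g)$-matrix that is not flat.
\begin{enumerate}
\item If $\gamma M_{\lfloor d/2\rfloor}\ge2d+1$, then $\bar a(\bw)<\|\bw\|_1/(2M)$.
\item There are absolute constants $c_0,c_1>0$ such that, if $\gamma d\ge c_1$, then
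\[
\bar a(\bw)\le\frac{\|\bw\|_1}{C_0}\quad\mbox{with}\quad C_0\triangleq2M+c_0M'.
\]
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
Here $d\ge2$.
Scale $\bw$ so that $W=2M$, and put $F=1-a$.
By Proposition~\ref{plx}, $0\le F<1$.

\emph{Part 1.}

Suppose that $U\triangleq\{j:a_j=1\}$ has at least $M$ columns.
Its complement $R$ is nonempty, since $\bw$ is not flat.
Put $\lambda=\PP(X_0\in R)>0$ and $\beta=\PP(X_0\in U,\ X_1\in R)$.
By Lemma~\ref{lwalk}(b), $F$ never decreases along a walk of length at most $d$ that starts in $U$.
So no such walk visits $R$ and then returns to $U$.

Consider the walks of lengths $1,\dots,\lfloor d/2\rfloor$ whose first step goes from $U$ to $R$.
They stay in $R$ after that step.
Their ends are distinct, since two of them that merged would form a walk of length at most $d$ from $U$ through $R$ to $U$.
Counting these walks gives
\begin{equation}\label{pack}
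\gamma M_{\lfloor d/2\rfloor}\,\beta\le\lambda.
\end{equation}

By reversibility, the probabilities of the two sides of $R$ differ by at most $\beta$.
Each is therefore at least $(\lambda-\beta)/2$.
For $i\in U$, the probability in Lemma~\ref{lwalk}(a) has mean $a_i/W=1/(2M)$ over all points $v$.
So it equals $1/M$ on the whole of one side.
Summing over $i\in U$, we get
\[
\frac{\lambda-\beta}2\le\PP(X_0\in R,\ X_\tau\in U)\le\beta\,\E\tau.
\]
This forces $\beta>0$.
Since $\E\tau<d$, it then gives $\lambda<(2d+1)\beta$, which contradicts (\ref{pack}).

\emph{Part 2.}

All implied constants in this part are absolute.
Put $\delta=1-\bar a(\bw)$, $\mu=\E F(X_0)$ and $\zeta=3/(\gamma d)$.
For a function $\psi$ on the points, write $\E\psi$ for its mean and $P_s\psi(v)\triangleq\E_v\psi(X_s)$.
We claim that, for $0\le\psi\le1$ and integers $0\le s\le d/2$,
\begin{equation}\label{round}
\E[F\,(P_s\psi)^2]\le3\,\E[F\psi]+\zeta\mu.
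\end{equation}

Run two conditionally independent walks $X$ and $X'$ of length $s$ from one uniform point.
The left side of (\ref{round}) equals $\E[F(X_0)\psi(X_s)\psi(X_s')]$.
Let $J$ be the length of their common initial segment.
By regularity $J$ is independent of $X$, and $\E J\le\sum_{t\ge1}1/N_t\le2/\gamma$.
Given $J$, the sequence $X'_s,\dots,X'_J=X_J,\dots,X_s$ is a uniformly random walk of length $2(s-J)\le d$.
Now
\[
F(X_0)\le F(X_s)+\big(F(X_J)-F(X_s)\big)_++\big(F(X_0)-F(X_J)\big)_+.
\]
Multiply by $\psi(X_s)\psi(X'_s)$ and take expectations.
The first term gives at most $\E[F\psi]$.
The second gives at most $\frac43\E[F\psi]$, by Lemma~\ref{lwalk}(b) for the walk starting at $X_s'$.
The third gives at most $\E J\cdot\E(F(X_0)-F(X_1))_+$.
Averaging Lemma~\ref{lwalk}(b) over $v$ bounds the last factor by $4\mu/(3d)$.
This proves (\ref{round}).

Among the $M$ largest entries choose a set $K$ of at least $M/2$ columns of one sign, and let $\psi_0$ be its indicator.
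We have $\sum_{i\in K}(1-a_i)\le\delta M$, and so $\E[F\psi_0]\le\delta/2$.
Since $d\ge2$, each $t\in I$ is a sum $s_1+s_2+s_3$ of integers in $[0,d/2]$.
Put $\psi_l=(P_{s_l}\psi_{l-1})^2$ for $l=1,2,3$.
Three applications of (\ref{round}) give $\E[F\psi_3]=O(\delta+\zeta\mu)$.
A concatenation of walks avoids backtracking at each junction with probability at least $q/\gamma\ge2/3$.
Together with Jensen's inequality this gives
\[
\psi_3\ge(P_{s_3}P_{s_2}P_{s_1}\psi_0)^8\ge(4/9)^8(P_t\psi_0)^8.
\]
Put $\varphi(v)\triangleq\E_v\psi_0(X_\tau)$.
Averaging over $t$ and using Jensen's inequality again, we obtain $\E[F\varphi^8]=O(\delta+\zeta\mu)$.

Let $\kappa=|K|/M\in[1/2,1]$.
By Lemma~\ref{lwalk}(a), $\varphi\le\kappa1_S$ for one side $S$ of $\Gamma$.
Moreover $\E[\kappa1_S-\varphi]=(|K|-a(K))/(2M)\le\delta/2$.
As $\varphi^8\ge\kappa^81_S-8(\kappa1_S-\varphi)$, it follows that $\E[F1_S]=O(\delta+\zeta\mu)$.
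Inequality (\ref{round}) with $\psi=1_S$ and $s=1$ gives the same bound on the other side.
Thus $\mu=O(\delta+\zeta\mu)$, and for large enough $c_1$ this yields
\begin{equation}\label{mu}
\mu=O(\delta).
\end{equation}

Finally, let $z_j\in\{0,\pm1\}$ be a nearest integer to $w_j$, and put $e_j=|w_j-z_j|$.
Then
\[
\|\be\|_1\le2\sum_ja_j(1-a_j)=4M\mu.
\]
The distance to $\mathbb Z$ is subadditive, and $w_j=-\sum_{i\in f\setminus\{j\}}w_i$ for $j\in f$.
So $\be$ satisfies the hypothesis of Lemma~\ref{ltree}.
The vector $\bz$ cannot be a nonzero null vector, because the circuit $\bw$ is not flat.
If $\bz=\boldsymbol 0$, then $\|\be\|_1=2M\ge M'$.
Otherwise some row $f$ has $\sum_{j\in f}z_j\ne0$.
Then $e(f)\ge1$, and Lemma~\ref{ltree} gives $\|\be\|_1\ge M'$.
In both cases (\ref{mu}) gives $2M\delta\ge c_0M'$ for an absolute $c_0>0$.
Hence $\bar a(\bw)=1-\delta\le1/(1+\delta)\le W/(2M+c_0M')$.
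\end{IEEEproof}

\begin{Remark}\label{rall}
The condition in part 1) fails only for $d=2$ with $\gamma\le4$, for $d=3$ with $\gamma\le6$, and for $d=5$ with $\gamma=3$.
Apart from these seven pairs, there is an absolute $c>0$ such that, for $k<M+cM'$, BP recovers all $k$-sparse signals if and only if $b(H)>2k$.
For $\gamma d\ge c_1$ this follows from (\ref{old}), Theorem~\ref{thpre} and part 2).
For the finitely many other pairs, choose $c$ so small that $cM'\le1$.
Only $k=M$ then remains.
Since $H$ has finitely many circuits up to scaling, part 1) gives (\ref{cond}) with some $C_0>2M$, and Theorem~\ref{thpre} applies.
\end{Remark}

We now remove every assumption on $b(H)$.
Let $k_*(\gamma,g)$ be the least $k$ for which BP fails to recover some $k$-sparse signal for some $(\gamma,g)$-matrix.
Thus (\ref{old}) says that $k_*\ge M$.
Let $b_0(\gamma,g)$ be the least order of a $\gamma$-regular bipartite graph of girth at least $2d+2$.
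The Moore bound says that $b_0\ge2M$, with equality if and only if a generalized $(d+1)$-gon of order $(q,q)$ exists; see \cite{ej}.
Such polygons exist for $d=1$, and for $d\in\{2,3,5\}$ when $q$ is a prime power.
By the Feit--Higman theorem \cite{fh}, they do not exist for any other $d$.

\begin{Corollary}\label{cor}
There is an absolute constant $c>0$ such that, for all $\gamma\ge3$ and $g\ge6$,
\[
\min\{b_0/2,\ M+cM'\}\le k_*(\gamma,g)\le b_0/2.
\]
In particular, $k_*=M$ if and only if a generalized $(d+1)$-gon of order $(q,q)$ exists.
For $g=18,20$ and for all $g\ge26$ we have $k_*>M$.
\end{Corollary}
\begin{IEEEproof}
The edge--vertex incidence matrix of a graph attaining $b_0$ is a $(\gamma,g)$-matrix with a flat circuit of weight $b_0$.
This gives the upper bound.

For a flat circuit of any $(\gamma,g)$-matrix, build $\Gamma$ with one point over each column.
Its cycles have even length at least $g/2\ge2d+1$, so $b(H)\ge b_0$.
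The lower bound now follows from Remark~\ref{rall}, except when $d=1$ or $(\gamma,d)$ is one of the seven pairs.
In those cases the polygon exists, so $b_0=2M$ and (\ref{old}) suffices.
\end{IEEEproof}

The last example shows that the gain $M'=M_d$ has the right order for $g=10,14,22$.
In particular, Theorem~\ref{th74} has no analogue for these girths.

\begin{Example}
Let $d\in\{2,3,5\}$, let $g=4d+2$, and let $q$ be a prime power.
Delete an edge $uv$ from the incidence graph of a generalized $(d+1)$-gon of order $(q,q)$.
Separately, take two complete $q$-ary trees with $d$ levels, and join their leaves by a $q$-regular bipartite graph.
Take a connected $L$-sheeted cover of this second graph, with $L\ge2$ and girth at least $2d+2$.
The vertices of the first graph and of the cover are columns, and their edges are rows.
Add a row consisting of $u$ and the lifts of one root, and a row consisting of $v$ and the lifts of the other root.

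A path between two lifts of roots has at least $2d$ vertices, and at least $2d+1$ if they lift the same root.
A path from $u$ to $v$ has at least $2d+2$ vertices.
So this is a $(\gamma,g)$-matrix.
Its nullspace is spanned by a vector with $2M$ entries $\pm L$ and $2LM_d$ entries $\pm1$.
Hence $b(H)=\infty$.
The $M+M_d$ largest entries carry half of the $l_1$-norm, so BP fails at $k=M+M'$.
\end{Example}

\section{Conclusion}
For binary matrices of uniform column weight, girth controls basis pursuit beyond the tree bound $M$.
When $4\mid g$ and $\gamma\to\infty$, BP recovers all $k$-sparse signals whenever any decoder does, up to $k=(7/4-o(1))M$, and the constant is exact for $g=8$.
A smaller extension holds for odd $g/2\ge5$ and for small $\gamma$.
In these ranges the worst-case threshold is half the order of the smallest regular bipartite graph with the corresponding girth.
Any improved lower bound for such graphs therefore becomes a reconstruction guarantee.

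The constants $\gamma_0$ and $c$ from our proofs are far from practical values, and it would be useful to improve them.
We also leave open whether $7/4$ is optimal for $g\ge12$.

\end{document}
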